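# Fourth-Order Estimates for the Price of Regular Constrained Multiple Exercise American Options by Two-Path Lookahead Search and Martingale Duality

Claude

*Autonomous unpublished manuscript*

---

**Abstract.** Essis-Breton and Gaillardetz bracket the price of a constrained multiple exercise American option between a lookahead lower estimate and a dual upper estimate. This article asks where in the bracket the price lies. We fix the number of dates, allow any finite set of admissible exercise schedules, and let both estimates use the same martingale, whose error is $\varepsilon$. Write $U$ for the dual estimate, and $L_N$ for the value of the search that optimizes separately along $N$ fresh paths at each date. We prove three results.

1) For regular options, meaning Markov models with a Gaussian component and smooth transversal exercise boundaries, the bracket has width $O(\varepsilon^2)$, and $(U+NL_N)/(N+1)$ is within $O(\varepsilon^3)$ of the price. With two paths the cubic term also cancels, and $(U+2L_2)/3$ is within $O(\varepsilon^4)$. We call this the *one-third rule*.

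2) No fixed linear combination of $U$ and the $L_N$ has a higher order on all regular options.

3) For binary decisions and a martingale error in a fixed bounded direction, the same division of the bracket holds to second order for almost every vector of exercise fees, with no Markov or smoothness assumption.

We verify regularity in the Black–Scholes model for basket puts with a positive interest rate, and for swing puts with exercise limits and refraction periods at almost every strike vector.

---

Simulation methods for American options usually report two numbers. An exercise strategy gives a lower estimate, and a martingale gives an upper estimate (Rogers 2002, Haugh and Kogan 2004, Andersen and Broadie 2004). This approach extends to multiple exercise options (Meinshausen and Hambly 2004, Bender, Schoenmakers and Zhang 2015) and to general control problems (Rogers 2007, Brown, Smith and Sun 2010). Essis-Breton and Gaillardetz (2020) obtain both numbers from mathematical programs on sample paths. Their lower estimate, Single Pass Lookahead Search (SPLS), draws new paths at each date and keeps only the first decision. Their upper estimate is the Nearest-Neighbor Martingale (NNM). They run SPLS with a single path for a passport option, and they use the midpoint of the bracket as a reference price for an Asian option.

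The midpoint has no special meaning when the two ends have unrelated errors. It acquires one when the lookahead paths are penalized by the martingale of the upper estimate. First, with one lookahead path, the search loses what the dual gains, to leading order. Second, with two paths, the search loses half of what the dual gains, and for regular options this remains true at the next order. Third, no other number of paths has this property. A martingale therefore yields a fourth-order estimate of the price with a number of deterministic optimizations per simulated path that does not depend on its error.

The closest earlier work is the following. Averaging pathwise optima to choose an action is the hindsight optimization of Chong, Givan and Chang (2000). Min, Maglaras and Moallemi (2019) associate to each penalty both a dual bound and a one-path policy, in a bandit setting. Their pair corresponds to $(U,L_1)$. Alfonsi, Kebaier and Lelong (2026) use a dual martingale to assist the primal problem. When near ties have probability proportional to their width, second-order rates are known for lower estimates (Belomestny 2011) and for the inner simulation error of dual estimates (Belomestny, Schoenmakers and Dickmann 2013). High and low estimates are averaged by Broadie and Glasserman (1997) and by Avramidis and Hyden (1999). Leading biases are corrected or extrapolated, as the inner sample grows, by Gordy and Juneja (2010) and by Whitehead, Reesor and Davison (2012). For a single smooth decision, the equality of in-sample gain and out-of-sample loss is the idea behind Akaike (1974).

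In the present article the inner sample stays fixed and the martingale improves. We know of no earlier third-order or fourth-order result for such a bracket. Further layers of conditional simulation can reach any accuracy (Chen and Glasserman 2007, Goldberg and Chen 2018), and our optimality result does not concern those methods.

## 1 Constrained Multiple Exercise American Options

Decisions are taken at dates $t=1,\dots,T$. The filtration $F_t$ is generated by a vector-valued process, $F_0$ is trivial, and $E_t$ is the risk-neutral conditional expectation. The constraints are given by a finite, nonempty, deterministic set $\mathcal X$ of schedules $x=(x_1,\dots,x_T)$. The discounted payoff $f_t(x_{1:t})$ is integrable and $F_t$-measurable. The price is

$$
V=\max_X E\sum_{t=1}^T f_t(X_{1:t}),
$$

where $X$ is adapted with values in $\mathcal X$.

A *history* $h$ is a prefix of a schedule. We write $ha$ for its extension by an action $a$, and maxima over $a$ run over the feasible extensions. With $V_{T+1}=0$, the value functions are

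$$
Q_t(ha)=f_t(ha)+E_tV_{t+1}(ha),\qquad V_t(h)=\max_aQ_t(ha),
$$

so that $V=EV_1(\emptyset)$.

A *martingale* is a family of integrable $F_t$-measurable increments $I_t(h)$, one for each history of length $t-1$, with $E_{t-1}I_t(h)=0$. It gives the upper estimate

$$
U=E\max_{x\in\mathcal X}\sum_{t=1}^T\big(f_t(x_{1:t})-I_t(x_{1:t-1})\big)\ \ge\ V. \tag{1.1}
$$

Equality holds for $I^*_t(h)=V_t(h)-E_{t-1}V_t(h)$ (Rogers 2007, Brown, Smith and Sun 2010). We call $R=I-I^*$ the *martingale error*.

When the number of exercises is fixed, the penalty $\sum_tM_tx_t$ of Essis-Breton and Gaillardetz is of this form: $I_t(h)$ is $M_t-M_{t-1}$ times the number of exercises that remain.

## 2 One-Third Rule

### 2.1 Algorithm

Along a path, define the penalized hindsight values by $W_{T+1}=I_{T+1}=0$ and

$$
\hat Q_t(ha)=f_t(ha)-I_{t+1}(ha)+W_{t+1}(ha),\qquad W_t(h)=\max_a\hat Q_t(ha).
$$

Each $\hat Q_t(ha)$ is the value of a deterministic program, and $U=EW_1(\emptyset)$.

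At date $t$, after the history $h$, the search draws $N$ fresh, independent continuations of the path from its conditional law given $F_t$. It computes $\hat Q^i_t$ on the $i$-th continuation and takes the action

$$
\arg\max_a\frac1N\sum_{i=1}^N\hat Q^i_t(ha). \tag{2.1}
$$

Ties are broken by a fixed order. Denote the expected payoff of this strategy by $L_N$. The strategy is randomized but does not anticipate, so $L_N\le V$.

The rule (2.1) is SPLS applied to the payoff minus the martingale, with each lookahead path alone in its Voronoi cell. For $N=1$ the cells play no role.

The *one-third rule* estimates the price by

$$
L_2+\tfrac13(U-L_2).
$$

### 2.2 Convergence

We first expand both ends of the bracket for regular options. We then show that the order obtained is the best possible. Finally, we remove the regularity assumption from the leading term.

#### 2.2.1 Convergence for Regular Options

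Let the state $S_t\in\mathbb R^d$ follow

$$
S_t=B_tS_{t-1}+\sigma_tZ_t+J_t. \tag{2.2}
$$

The matrices $B_t,\sigma_t$ are deterministic, $\sigma_t$ is invertible, and $Z_t$ is standard Gaussian. The law of $J_t$ is arbitrary. All the $Z_t$ and $J_t$ are independent, and they generate the filtration. This includes Black–Scholes log-prices, autoregressions, and mean-reverting jump diffusions.

Assume that $f_t(h)=f_t(h;S_t)$ and $I_t(h)=I_t(h;S_{t-1},S_t)$ for Borel functions. Integrability and the martingale condition are required from every starting state. Then $Q_t(h)$ is a function $Q_t(h;S_t)$.

The option is *regular* if there is $\delta\in(0,1]$ with the following property. For every $t<T$, every history $h$ of length $t-1$, and every open ball of radius $\delta$, there is a nonempty set $A$ of feasible actions such that, on the ball:

- **(R1)** $Q_t(ha)\le V_t(h)-\delta$ for every feasible $a\notin A$.
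- **(R2)** For $a,b\in A$, the difference $Q_t(ha)-Q_t(hb)$ is $C^4$, and its derivatives of orders one to four are bounded by $1/\delta$.
- **(R3)** $\big|\nabla\sum_{a\in A}y_aQ_t(ha)\big|\ge\delta|y|$ whenever $\sum_{a\in A}y_a=0$.

Thus the exercise boundaries are smooth and meet transversally. Three or more actions may tie.

Let $\mathbb B$ be the open ball of radius $\delta$ around the origin. Let $\|\cdot\|$ be the $C^4(\mathbb B)$ norm, the largest supremum of a derivative of order zero to four. Fix $p>4$ and measure the martingale error by

$$
\varepsilon=\max_{t,h}\Big(E\,\big\|z\mapsto R_t(h;S_{t-1}+z,S_t)\big\|^p\Big)^{1/p}. \tag{2.3}
$$

No smoothness in the second argument is required.

**Bracket Expansion**

*For a regular option and any martingale with $\varepsilon<\infty$, there are numbers $c_2=O(\varepsilon^2)$ and $c_3=O(\varepsilon^3)$, independent of $N$, such that*

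$$
U-V=c_2+c_3+O(\varepsilon^4),\qquad
V-L_N=\frac{c_2}{N}+\frac{2c_3}{N^2}+O(\varepsilon^4). \tag{2.4}
$$

*The implied constants depend on the option, the model, $p$ and $N$, but not on the martingale. Consequently,*

$$
\frac{U+NL_N}{N+1}-V=\frac{N-2}{N(N+1)}\,c_3+O(\varepsilon^4),
$$

*and in particular*

$$
\frac{U+L_1}{2}=V+O(\varepsilon^3),\qquad \frac{U+2L_2}{3}=V+O(\varepsilon^4). \tag{2.5}
$$

The proof is in Methods. Averaging $N$ paths divides the second moment of the lookahead noise by $N$ and its third moment by $N^2$, up to fourth-order terms. The third moment costs the search twice what it adds to the dual. The two ends are therefore proportional when $1/N=2/N^2$.

The proof must also control the effect of a wrong decision on the rights that remain. Errors on the two sides of a boundary offset each other, and this effect is only of fourth order.

**Nearest-Neighbor Martingale**

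Suppose that $I_t(h)=v_t(h;S_t)-E_{t-1}v_t(h;S_t)$ for approximate value functions $v_t$. *For any Borel $v_t$ that are integrable from every starting state,*

$$
\varepsilon\le C\max_{t,h}\big(E|v_t(h;S_t)-V_t(h)|^p\big)^{1/p}. \tag{2.6}
$$

The approximation may therefore be discontinuous.

For example, suppose that the value functions are Lipschitz and that $S_t$ has a moment of order greater than $p$. There are then $m$ centroids whose $L^p$ quantization error is $O(m^{-1/d})$ (Graf and Luschgy 2000, Theorem 6.2). Let $v_t$ be constant on their Voronoi cells, with weights within $O(m^{-1/d})$ of the values at the centroids. For a regular option, the bracket has width $O(m^{-2/d})$ and the one-third rule has error $O(m^{-4/d})$.

The increments must be centered exactly. Centering them only within a coarse conditioning cell, as NNM does, need not give a martingale and is not covered.

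#### 2.2.2 Optimality of the Order

*For any real constants $\omega_0,\dots,\omega_n$, there are a regular option with at most three dates, a constant $c>0$, and martingales with $\varepsilon\downarrow0$, such that*

$$
\Big|\omega_0U+\sum_{N=1}^n\omega_NL_N-V\Big|\ge c\,\varepsilon^4. \tag{2.7}
$$

*For a combination $\omega U+(1-\omega)L_N$ with $(N,\omega)\ne(2,\tfrac13)$, the same holds with $\varepsilon^3$ in place of $\varepsilon^4$.*

Methods gives two explicit options. In the first, both ends of the bracket have an error of exact order $\varepsilon^2$. In the second, $V-L_N\ge\varepsilon^4/64$ for every $N$. So the search alone cannot exceed the order of the one-third rule, however many paths it uses.

#### 2.2.3 Convergence for Almost Every Fee

Return to the general setting of Section 1, with $\mathcal X\subset\{0,1\}^T$. The payoffs may depend on the whole path, and the dynamics is arbitrary. For a fee vector $K\in\mathbb R^T$, replace $f_t$ by $f_t-K_tx_t$. Fix a bounded martingale $R^\circ$ that does not depend on $K$, and use the martingale $I=I^*(K)+\tau R^\circ$.

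*For Lebesgue almost every $K$ there is $c(K)\in[0,\infty)$ such that, for every $N$, as $\tau\downarrow0$,*

$$
U-V=c(K)\tau^2+o(\tau^2),\qquad V-L_N=\frac{c(K)}{N}\tau^2+o(\tau^2). \tag{2.8}
$$

Hence $(U+NL_N)/(N+1)=V+o(\tau^2)$. The constant is identified in Methods. It can vanish, for instance on a finite probability space.

Some fees must be excluded. If the only decision is between two actions of exactly equal value, then $L_N=V$, while $U-V$ can be of order $\tau$.

## 3 An American Option

Consider a single exercise put on a basket $\sum_i\pi_ie^{S^i_t}$ with positive weights and a strike $K>0$. The assets follow a Black–Scholes model with nondegenerate covariance and interest rate $r>0$. The stochastic program is

$$
\max_X\ E\sum_{t=1}^Te^{-rt}\Big(K-\sum_{i=1}^d\pi_ie^{S^i_t}\Big)X_t
\qquad\text{s.t.}\quad \sum_tX_t\le1,\quad X_t\in\{0,1\}. \tag{3.1}
$$

The payoff is written without a positive part. This does not change the price, and it removes irrelevant near ties far out of the money.

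*The option (3.1) is regular in every dimension.* The estimates (2.5) therefore apply with no further assumption on its exercise boundary.

## 4 A Swing Option

Consider a multiple exercise put on one Black–Scholes asset, with strikes $K_1,\dots,K_T$:

$$
\max_X\ E\sum_{t=1}^Te^{-rt}\big(K_t-e^{S_t}\big)X_t
\qquad\text{s.t.}\quad X\in\mathcal X\subset\{0,1\}^T. \tag{4.1}
$$

Assume that deleting an exercise from an admissible schedule leaves it admissible. Any combination of a global exercise limit, limits over windows, and refraction periods has this property.

*The option (4.1) is regular for almost every strike vector.* The weights in (2.5) are the same for all these constraints.

## 5 Conclusion

When a lookahead search and a dual estimate share a martingale, their errors are linked. For regular options, the price lies at the fraction $1/(N+1)$ of the bracket up to a third-order error. Two lookahead paths reduce this to a fourth-order error, which no fixed linear combination of these estimates improves.

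The results concern the expectations $U$ and $L_N$, so Monte Carlo error is additional. The constants depend on the number of dates, and nothing is claimed for continuous exercise. The one-third rule is a point estimate, while $L_2$ and $U$ remain valid bounds for every martingale.

## 6 Methods

The first two subsections prepare the proofs. Each later heading gives the number of the statement that it proves. The constant $C$ may change from line to line and does not depend on the martingale.

### 6.1 Error Recursions

Put $D_t=W_t-V_t$, $\eta_t=\hat Q_t-Q_t$ and $R_{T+1}=0$. The definitions give

$$
\eta_t(h)=D_{t+1}(h)-R_{t+1}(h),\qquad |D_t(h)|\le\max_a|\eta_t(ha)|. \tag{6.1}
$$

Hence $|\eta_t|$ and $|D_t|$ are at most $\sum_{s>t}\max_h|R_s(h)|$.

For a vector $q$ indexed by actions, let $\chi(q)$ be the unit vector of its maximizer. Define the gain and the loss caused by a perturbation $y$ as

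$$
\Gamma(q,y)=\max(q+y)-\max q-\chi(q)\cdot y,\qquad
\Delta(q,y)=\max q-\chi(q+y)\cdot q.
$$

Both are nonnegative, and their sum is $(\chi(q+y)-\chi(q))\cdot y\le2\max_a|y_a|$.

Let $P_t(h)$ be the conditional expected payoff of the search from date $t$ on, when it is started after $h$. For a history of length $t$, set

$$
u_t(h)=E_tD_{t+1}(h),\qquad \ell_t(h)=E_t\big[V_{t+1}(h)-P_{t+1}(h)\big].
$$

Then $u_0=U-V$, $\ell_0=V-L_N$, and $E_t\eta_t=u_t$.

Fix $h$ of length $t-1$. Write $Q,\eta,u,\ell$ for the vectors with entries $Q_t(ha),\eta_t(ha),u_t(ha),\ell_t(ha)$. Let $\bar\eta$ be the average of the $N$ lookahead copies of $\eta$. We have $D_t(h)=\max(Q+\eta)-\max Q$ and $P_t(h)=E_t[\chi(Q+\bar\eta)\cdot(Q-\ell)]$. Therefore

$$
u_{t-1}(h)=E_{t-1}\big[\Gamma(Q,\eta)+\chi(Q)\cdot u\big], \tag{6.2}
$$

$$
\ell_{t-1}(h)=E_{t-1}\big[\Delta(Q,\bar\eta)+\chi(Q+\bar\eta)\cdot\ell\big]. \tag{6.3}
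$$

The second identity is the usual performance difference recursion. Both $u_t$ and $\ell_t$ are nonnegative, and both vanish for $t\ge T-1$. We denote by $X^*$ the optimal strategy that always chooses $\chi(Q)$.

### 6.2 Local Expansion

Let $q=(q_a)$ be a function on $\mathbb B$ that satisfies (R1)–(R3). We claim that there are linear functionals $\Lambda_1^a,\Lambda_2,\Lambda_3$, depending only on $q$ and $A$ and bounded by $C\|\cdot\|$, with the following property. For every $C^4$ function $w$ with compact support in $\mathbb B$, and every $y=(y_a)$ with $\|y\|<\infty$,

$$
\int w\,\big(\chi_a(q+y)-\chi_a(q)\big)=\Lambda_1^a(wy)+O(\|w\|\|y\|^2), \tag{6.4}
$$

$$
\int w\,\Gamma(q,y)=\Lambda_2(wy^{\otimes2})+\Lambda_3(wy^{\otimes3})+O(\|w\|\|y\|^4), \tag{6.5}
$$

$$
\int w\,\Delta(q,y)=\Lambda_2(wy^{\otimes2})+2\Lambda_3(wy^{\otimes3})+O(\|w\|\|y\|^4). \tag{6.6}
$$

If $\|y\|$ exceeds a fixed small constant, every term is bounded by the stated remainder. So assume that $\|y\|$ is small. By (R1), only actions in $A$ can maximize $q+\lambda y$ for $\lambda\in[0,1]$. If $A$ is a singleton, the claim holds with zero functionals.

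Otherwise write $A=\{0,\dots,n\}$, and put

$$
\zeta_j=y_j-y_0,\qquad G_\lambda=(q_j-q_0+\lambda\zeta_j)_{j=1}^n.
$$

By (R3), the Jacobian $G'_\lambda$ has rank $n$ and its $n$ singular values are at least $\delta/2$. Let $e_{\lambda,j}$ be the $j$-th column of its right inverse $G_\lambda'^{\top}(G'_\lambda G_\lambda'^{\top})^{-1}$. By (R2), these vector fields are bounded in $C^3$.

Define $\mathcal D_{\lambda,j}w=-\operatorname{div}(we_{\lambda,j})$. For smooth $\phi$ we have $(\partial_j\phi)(G_\lambda)=e_{\lambda,j}\cdot\nabla(\phi\circ G_\lambda)$. The integration by parts familiar from Malliavin calculus then gives, for $k\le3$,

$$
\frac{d^k}{d\lambda^k}\int w\,\phi(G_\lambda)
=\sum_{j_1,\dots,j_k}\int\phi(G_\lambda)\,
\mathcal D_{\lambda,j_1}\cdots\mathcal D_{\lambda,j_k}(w\zeta_{j_1}\cdots\zeta_{j_k}).
$$

The right side is at most $C\sup|\phi|\,\|w\|\|y\|^k$ in absolute value. At $\lambda=0$ it is a linear functional of $wy^{\otimes k}$ whose coefficients depend only on $q$, $A$ and $\phi$.

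Apart from ties, $\chi_a(q+\lambda y)$ is the indicator that $G_\lambda$ lies in a polyhedral cone. Ties have measure zero because $G_\lambda$ is a submersion. Apply Taylor's formula to mollifications of this indicator, and pass to the limit by dominated convergence. For $k=2,3$, uniformly in $\lambda\in[0,1]$,

$$
\int w\,\chi_a(q+\lambda y)=\sum_{i<k}\lambda^i\,\mathcal T_i^a(wy^{\otimes i})+O(\|w\|\|y\|^k), \tag{6.7}
$$

where the $\mathcal T_i^a$ are bounded linear functionals. The case $k=2$ is (6.4).

Now let $H(\lambda)=\int w\,y\cdot\chi(q+\lambda y)$. Apply (6.7) with $k=3$ to the weights $wy_a$ and sum over $a$. This defines $\Lambda_2$ and $\Lambda_3$ through

$$
H(\lambda)=H(0)+2\lambda\Lambda_2(wy^{\otimes2})+3\lambda^2\Lambda_3(wy^{\otimes3})+O(\|w\|\|y\|^4).
$$

Since $\max(q+y)-\max q=\int_0^1y\cdot\chi(q+\lambda y)\,d\lambda$, we have

$$
\int w\,\Gamma(q,y)=\int_0^1H(\lambda)\,d\lambda-H(0),\qquad
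\int w\,\Delta(q,y)=H(1)-\int_0^1H(\lambda)\,d\lambda.
$$

These identities prove (6.5) and (6.6).

Use these expansions when $\|y\|\le1$, and the bound $\Gamma+\Delta\le2\max_a|y_a|$ otherwise. This also gives

$$
\Big|\int w\,\Gamma(q,y)\Big|+\Big|\int w\,\Delta(q,y)\Big|\le C\|w\|\|y\|^2. \tag{6.8}
$$

### 6.3 Bracket Expansion (2.4)

For $1\le j\le4$, say that a random variable is $\mathcal O_j$ if its $L^k$ norm is at most $C_k\varepsilon^j$ for every $1\le k<p/j$. Say that it is $\mathcal O_0$ if each of its moments is bounded by a constant. Conditional expectation preserves these classes. By Hölder's inequality, $\mathcal O_i\mathcal O_j\subset\mathcal O_{i+j}$ for $i+j\le4$.

**Step 1.** We turn conditional expectations into integrals over $\mathbb B$. Fix $t<T$ and $h$ of length $t-1$. Let $\mathcal E(b,Z)=\exp(b\cdot Z-|b|^2/2)$. Choose a smooth probability density $\theta$ with compact support in $\mathbb B$, and put

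$$
w(z)=\theta(z)\,\mathcal E(-\sigma_t^{-1}z,Z_t),\qquad
\rho(z)=\mathcal E(\sigma_{t+1}^{-1}B_{t+1}z,Z_{t+1}).
$$

Both $\|w\|$ and $\|\rho\|$ are $\mathcal O_0$, and $E_t\rho(z)=1$. A Gaussian change of mean gives, for $\phi\ge0$,

$$
E_{t-1}\phi(Z_t,S_t)=E_{t-1}\int w(z)\,\phi(Z_t+\sigma_t^{-1}z,S_t+z)\,dz. \tag{6.9}
$$

In the same way, weighting by $\rho(z)$ changes the conditional law of $S_{t+1:T}$ into its law when started from $S_t+z$.

Regard the vectors of Section 6.1 as functions on $\mathbb B$:

$$
q_a(z)=Q_t(ha;S_t+z),\qquad u_a(z)=u_t(ha;S_t+z),\qquad \ell_a(z)=\ell_t(ha;S_t+z),
$$

$$
\eta_a(z)=D_{t+1}(ha)-R_{t+1}(ha;S_t+z,S_{t+1}).
$$

The term $D_{t+1}$ depends only on $S_{t+1:T}$, so it does not move with $z$. Thus none of the later maxima is differentiated, and $\|\eta\|$ is $\mathcal O_1$ by (2.3) and (6.1).

Let $(\rho^i,\eta^i)$ be the lookahead copies, and put $\bar\rho=\prod_i\rho^i$. By (6.9), the recursions become

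$$
u_{t-1}(h)=E_{t-1}\Psi,\qquad
\Psi=E_t\int w\rho\,\big[\Gamma(q,\eta)+\chi(q)\cdot u\big],
$$

$$
\ell_{t-1}(h)=E_{t-1}\bar\Psi,\qquad
\bar\Psi=E_t\int w\bar\rho\,\big[\Delta(q,\bar\eta)+\chi(q+\bar\eta)\cdot\ell\big].
$$

For each set $A$, the centers of the balls on which (R1)–(R3) hold form a closed set. We can therefore choose $A$ measurably in $S_t$. The functionals of Section 6.2 are then $F_t$-measurable. They are integrals of derivatives, so they commute with $E_t$ by dominated convergence and Fubini's theorem.

**Step 2.** We show by backward induction that $\|u\|$ and $\|\ell\|$ are $\mathcal O_2$. Both vanish at $t=T-1$. If the claim holds at $t$, then $\Psi$ and $\bar\Psi$ are $\mathcal O_2$ by (6.8).

Let $\psi(s)\ge0$ be the expectation of the bracket in (6.2) given $S_t=s$. Then $\Psi=\int w(z)\psi(S_t+z)\,dz$, and

$$
u_{t-1}(h;S_{t-1}+z)=E_{t-1}\big[\mathcal E(\sigma_t^{-1}B_tz,Z_t)\,\psi(S_t)\big].
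$$

Differentiate in $z$, and then apply (6.9):

$$
\|u_{t-1}(h;S_{t-1}+\cdot)\|
\le CE_{t-1}\big[e^{C|Z_t|}\psi(S_t)\big]
\le CE_{t-1}\big[e^{C|Z_t|}\Psi\big].
$$

The last expression is $\mathcal O_2$. The same argument applies to $\ell$, with (6.3) and $\bar\Psi$.

**Step 3.** We compute the moments of the lookahead noise. For $j=1,2,3$, put $m_j=E_t[\rho\,\eta^{\otimes j}]$, so that $\|m_j\|$ is $\mathcal O_j$. Since $m_1=u$, Step 2 shows that $\|m_1\|$ is also $\mathcal O_2$. Conditional independence of the copies gives, in the norm $\|\cdot\|$,

$$
E_t[\bar\rho\,\bar\eta]=m_1,\qquad
E_t[\bar\rho\,\bar\eta^{\otimes2}]=\frac{m_2}{N}+\mathcal O_4,\qquad
E_t[\bar\rho\,\bar\eta^{\otimes3}]=\frac{m_3}{N^2}+\mathcal O_4. \tag{6.10}
$$

Indeed, up to permutations of indices, the omitted terms are multiples of $m_1\otimes m_1$, $m_1\otimes m_2$ and $m_1^{\otimes3}$. Each is $\mathcal O_4$.

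**Step 4.** We bound the effect of a changed decision on the later losses. By (6.4) and (6.10),

$$
E_t\int w\bar\rho\,\big(\chi(q+\bar\eta)-\chi(q)\big)\cdot\ell
=\sum_a\Lambda_1^a(w\ell_am_1)+O\Big(E_t\big[\|w\|\|\bar\rho\|\|\ell\|\|\bar\eta\|^2\big]\Big).
$$

Both terms are $\mathcal O_4$, because $\|\ell\|$ and $\|m_1\|$ are $\mathcal O_2$.

**Step 5.** Put $\alpha_t(h)=\Lambda_2(wm_2)$ and $\beta_t(h)=\Lambda_3(wm_3)$. These are $\mathcal O_2$ and $\mathcal O_3$, and they do not depend on $N$.

Insert (6.5) into $\Psi$. Insert (6.6), (6.10) and Step 4 into $\bar\Psi$. Then use (6.9) in reverse on the terms that contain $\chi(q)$. With $u$ and $\ell$ evaluated at $S_t$, we obtain

$$
u_{t-1}(h)=E_{t-1}\big[\alpha_t(h)+\beta_t(h)+\chi(Q)\cdot u\big]+\mathcal O_4,
$$

$$
\ell_{t-1}(h)=E_{t-1}\Big[\frac{\alpha_t(h)}{N}+\frac{2\beta_t(h)}{N^2}+\chi(Q)\cdot\ell\Big]+\mathcal O_4.
$$

Both recursions now follow $X^*$. There are finitely many histories, and an $\mathcal O_4$ variable has $L^1$ norm $O(\varepsilon^4)$ because $p>4$. Iterating from date zero gives (2.4), with

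$$
c_2=E\sum_{t<T}\alpha_t(X^*_{1:t-1}),\qquad c_3=E\sum_{t<T}\beta_t(X^*_{1:t-1}).\qquad\blacksquare
$$

### 6.4 Nearest-Neighbor Martingale (2.6)

Put $Y=v_t(h;S_t)-V_t(h)$. A Gaussian change of mean gives

$$
R_t(h;S_{t-1}+z,S_t)=Y-E_{t-1}\big[\mathcal E(\sigma_t^{-1}B_tz,Z_t)\,Y\big].
$$

The norm of this function of $z$ is at most

$$
|Y|+CE_{t-1}\big[e^{C|Z_t|}|Y|\big]\le|Y|+C\big(E_{t-1}|Y|^p\big)^{1/p}.
$$

Taking $L^p$ norms proves (2.6). $\blacksquare$

### 6.5 Optimality of the Order (2.7)

For two actions, $\Gamma$ and $\Delta$ depend only on the gap $g=q_1-q_0$ and its perturbation $y=y_1-y_0$. We write them $\Gamma(g,y)$ and $\Delta(g,y)$. For $g$ strictly between $0$ and $-y$ they equal $|g+y|$ and $|g|$, and they vanish outside the closed interval. Hence

$$
\int\Gamma(g,y)g^j\,dg=\frac{(-1)^jy^{j+2}}{(j+1)(j+2)},\qquad
\int\Delta(g,y)g^j\,dg=\frac{(-1)^jy^{j+2}}{j+2}. \tag{6.11}
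$$

In both options below, the $S_t$ are independent standard Gaussians. Each gap is a smooth function of $S_t$ with positive derivative and one zero. The options are therefore regular by the criterion of Section 6.7.

**Step 1.** Take $T=2$. The only decision is whether to receive $g(S_1)$ at date one. Choose $g$ increasing, so that $g(S_1)$ has the density

$$
\varphi_0+\varphi_1x+\varphi_2x^2=(2+x+3x^2)/6,\qquad -1\le x\le1.
$$

Let $\zeta=\zeta(S_2)$ be bounded and centered, with variance one and third and fourth cumulants $\kappa_3,\kappa_4$. Set $R_2(1)=-\tau\zeta$, and set all other errors to zero. Then $\varepsilon$ is proportional to $\tau$, and the gap is perturbed by $\tau\zeta$.

Let $\bar\zeta_N$ be the mean of $N$ copies of $\zeta$. By (6.11), for small $\tau$ the error of the combination in (2.7) equals

$$
\Big(\sum_{N\ge0}\omega_N-1\Big)V+
\sum_{j=0}^2\frac{(-1)^j\varphi_j\tau^{j+2}}{(j+1)(j+2)}
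\Big(\omega_0E\zeta^{j+2}-(j+1)\sum_{N\ge1}\omega_NE\bar\zeta_N^{\,j+2}\Big).
$$

This is a polynomial in $\tau$ of degree at most four. So (2.7) holds unless it vanishes identically for every $\zeta$.

Put $\mu_i=\sum_{N\ge1}\omega_NN^{-i}$. Since $V>0$, vanishing requires

$$
\sum_{N\ge0}\omega_N=1,\qquad \omega_0=\mu_1,\qquad \kappa_3(\omega_0-2\mu_2)=0,
$$

$$
3(\omega_0-3\mu_2)+\kappa_4(\omega_0-3\mu_3)=0.
$$

Take $\kappa_3\neq0$. For $\omega U+(1-\omega)L_N$, the first line forces $N=2$ and $\omega=\frac13$. This proves the assertion about $\varepsilon^3$.

In general, taking also two different values of $\kappa_4$ gives $\omega_0=2\mu_2=3\mu_2$. The only remaining case is

$$
\omega_0=0,\qquad \mu_1=0,\qquad \sum_{N\ge1}\omega_N=1. \tag{6.12}
$$

**Step 2.** Take $T=3$, binary decisions $x_2\le x_1$, and no decision at date three. The payoff is $g_1x_1+g_2x_2$, where $g_t=2\Phi(S_t)-1$ and $\Phi$ is the Gaussian distribution function. So $g_t$ is uniform on $[-1,1]$. Set $R_3(1,1)=-\tau\operatorname{sign}S_3$, and set all other errors to zero. Then $\varepsilon=\tau$. Let $\tau<3/4$ and $b=\tau^2/4$.

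At date one the gap is $g_1+\frac14$, and it is perturbed by

$$
\eta=(g_2+\tau\operatorname{sign}S_3)^+-g_2^+.
$$

By (6.11), $E\eta=b$ and $\ell_1(1)=b/N$. The search exercises at date one with probability $\frac58+\frac b2$. Thus (6.3) gives

$$
V-L_N=\frac14\Big(b^2+\frac{\operatorname{Var}\eta}{N}\Big)+\Big(\frac58+\frac b2\Big)\frac bN
=\frac{\tau^4}{64}+\frac{k(\tau)}{N},
$$

where $k(\tau)\ge0$ does not depend on $N$. Under (6.12), the error of the combination is exactly $-\tau^4/64$. $\blacksquare$

### 6.6 Convergence for Almost Every Fee (2.8)

Fix regular conditional distributions. The value functions are then defined for all $K$ at once, and are pathwise 1-Lipschitz in each fee. For a history with two feasible actions, the gap has the form

$$
Q_t(h1)-Q_t(h0)=\gamma_t(h)-K_t,
$$

where $\gamma_t(h)$ depends on the fees only through $K_{t+1:T}$.

Choose a constant $b\ge\sum_t\max_h|R^\circ_t(h)|$, so that $|\eta_t|\le b\tau$. Say that there is a *near tie* at date $t$ if some gap at that date has absolute value at most $4b\tau$.

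**Step 1.** Let $\Pi_K(\tau)$ be the probability of near ties at two different dates. For dates $s<t$, integrate the indicator of this event first in $K_s$ and then in $K_t$. The gaps at date $t$ do not depend on $K_s$. So the integral of $\Pi_K(\tau)$ over any bounded box of fees is $O(\tau^2)$.

It follows that $\sum_j2^j\Pi_K(2^{-j})<\infty$ for almost every $K$. Since $\Pi_K$ is monotone, $\Pi_K(\tau)=o(\tau)$ for these $K$. A lookahead continuation, joined to the observed past, has the law of the original path. The same bound applies to it.

**Step 2.** By (6.2), $U-V$ is the expected sum of the terms $\Gamma$ along $X^*$. By (6.3), $V-L_N$ is the expected sum of the terms $\Delta$ along the search.

Fix $(t,h)$ and write $\gamma=\gamma_t(h)$. The corresponding terms are at most $2b\tau$, and they vanish unless $|\gamma-K_t|\le2b\tau$. By Step 1, at a cost of $o(\tau^2)$ we may ignore the event that there is a near tie at another date, on the path or on one of the continuations drawn at date $t$. Outside this event, three simplifications hold.

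First, all hindsight decisions after $t$ agree with the optimal ones. The perturbation of the gap is then $\tau\xi$. Here $\xi$ is the value of $-\sum_{s>t}R^\circ_s$ along the optimal continuation of $h1$, minus its value along that of $h0$. We have $|\xi|\le2b$ and $E_t\xi=0$, and $\xi$ does not depend on $K_t$.

Second, the search has followed $X^*$ before $t$.

Third, the event $\{X^*_{1:t-1}=h\}$ is determined by the signs of the earlier gaps. Let $\mathcal H$ be the event obtained by evaluating these gaps, path by path, at $K_t=\gamma$. This moves each of them by at most $4b\tau$, so no sign changes. The event $\mathcal H$ belongs to $F_t$ and does not depend on $K_t$.

Let $\bar\xi$ be the mean of the $N$ copies of $\xi$. The terms below are also at most $2b\tau$ and vanish unless $|\gamma-K_t|\le2b\tau$. Therefore

$$
U-V=\sum_{t,h}E\big[1_{\mathcal H}\Gamma(\gamma-K_t,\tau\xi)\big]+o(\tau^2),
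$$

$$
V-L_N=\sum_{t,h}E\big[1_{\mathcal H}\Delta(\gamma-K_t,\tau\bar\xi)\big]+o(\tau^2).
$$

**Step 3.** Let $\mathcal H$ be any event and $Y$ any bounded random variable. We claim that, for almost every $k$, both

$$
\tau^{-2}E[1_{\mathcal H}\Gamma(\gamma-k,\tau Y)]
\quad\text{and}\quad
\tau^{-2}E[1_{\mathcal H}\Delta(\gamma-k,\tau Y)]
$$

converge to half the density at $k$ of the absolutely continuous part of the measure $E[1_{\mathcal H}Y^2;\gamma\in\cdot\,]$.

Suppose first that $Y=y>0$ is constant. Put $\nu=P(\mathcal H,\gamma\in\cdot\,)$, and let $k$ not be an atom. The expectation of $1_{\mathcal H}\Gamma$ is

$$
\int_0^{\tau y}\nu\big((k-x,k)\big)\,dx.
$$

The expectation of $1_{\mathcal H}(\Gamma+\Delta)$ is $\tau y\,\nu((k-\tau y,k))$, with the left endpoint possibly included. The claim follows from the differentiation theorem for finite measures. The case $y<0$ is symmetric, and the case of finitely many values follows by addition.

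For general $Y$, round $|Y|$ down and up to multiples of $1/n$, keeping the sign. Both $\Gamma$ and $\Delta$ are nondecreasing in $|y|$ for a fixed sign of $y$, so the rounded variables give lower and upper bounds. Their limits differ by at most $C/n$ times the density of $\nu$. Letting $n\to\infty$ proves the claim.

**Step 4.** Fix the fees other than $K_t$, and apply Step 3 to $\xi$ and to $\bar\xi$. Both $\mathcal H$ and $\gamma$ are $F_t$-measurable, and $E_t\bar\xi^2=E_t\xi^2/N$. The two measures therefore differ by the factor $1/N$. Fubini's theorem gives (2.8), with

$$
c(K)=\frac12\sum_{t,h}\frac{d}{dk}E\big[1_{\mathcal H}\xi^2;\gamma\le k\big]\Big|_{k=K_t}.\qquad\blacksquare
$$

### 6.7 Regularity of the Examples (3.1, 4.1)

For binary decisions, the following criterion suffices. Each gap $g$ is smooth, and there is $\kappa>0$ such that on $\{|g|\le\kappa\}$ we have $|\nabla g|\ge\kappa$, with derivatives of orders one to four bounded by $1/\kappa$.

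Indeed, take $\delta$ small in terms of $\kappa$ and $d$. If $|g|\le\kappa/2$ at the center of a ball of radius $\delta$, then $|g|\le\kappa$ on the ball, and we let $A$ contain both actions. Otherwise $|g|\ge\kappa/4$ on the ball with constant sign, and we let $A$ contain the better action.

**The basket put.** For $t<T$, before exercise,

$$
g(s)=e^{-rt}\Big(K-\sum_i\pi_ie^{s_i}\Big)-\mathcal C_t(s).
$$

The continuation value $\mathcal C_t$ is a Gaussian convolution of a bounded function, so it and all its derivatives are bounded. On $\{|g|\le1\}$ the basket is bounded. Hence the derivatives of $g$ are bounded there.

As a function of the price vector $x=(e^{s_i})$, the continuation value is a supremum of affine functions. Thus $g$ is concave in $x$. Its value at $x=0$ is

$$
g_0=K\big(e^{-rt}-e^{-r(t+1)}\big)>0.
$$

Wherever $g\le g_0/2$, concavity gives

$$
\sum_i\partial_{s_i}g=x\cdot\nabla_xg\le g-g_0\le-g_0/2.
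$$

So $|\nabla_sg|\ge g_0/(2\sqrt d)$ there, and the criterion holds.

**The swing put.** The holder may always decline all further exercises. Every value function therefore lies between zero and $\sum_te^{-rt}K_t^+$. It is also convex in the price, so it has a finite limit as the price tends to zero.

Each gap has the form $g(s)=e^{-rt}K_t+\gamma(s)$. The function $\gamma$ is smooth and does not depend on $K_t$. It has a finite limit at $-\infty$ and tends to $-\infty$ at $+\infty$.

By Sard's theorem, for almost every $K_t$ the number $-e^{-rt}K_t$ is a regular value of $\gamma$ and differs from $\gamma(-\infty)$. For small $\kappa$, the set $\{|g|\le\kappa\}$ is then compact and $g'$ does not vanish on it. There are finitely many dates and histories, so Fubini's theorem gives the criterion for almost every strike vector. $\blacksquare$
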